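\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Private Learning of Markov Chains:\\ A Short Proof of the Sample Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each person contributes a whole trajectory of a Markov chain, a private learner has to hide that whole trajectory. Gupta, Guzm\'an and Ullah determined, up to logarithmic factors, how many long trajectories are needed to learn the transition matrix under user-level $(\eps,\delta)$-differential privacy. We give a short, self-contained proof of their theorem. For the lower bound we work directly with a family of chains that share one stationary distribution. A single Fisher information calculation replaces the reductions to product distributions and to a Poisson model, and it removes both the logarithmic loss and the condition on trajectory length. For the upper bound we apply the Gaussian mechanism once, to a weighted mean together with its total weight. The same tools give the rates for item-level privacy, pure privacy and product distributions.
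\end{abstract}

\section{Introduction}

A browsing history or a sequence of locations consists of many dependent observations about one person. Differential privacy (DP) \citep{DMNS06} can protect such data at two scales. \emph{Item-level} privacy hides one observation, and \emph{user-level} privacy hides a person's entire sequence.

\citet{GGU26} studied the basic statistical model of this situation. There are $N$ users, each holding a length-$T$ trajectory of an unknown chain on $S$ states. Every state has stationary probability at least $\pmin$, and the pseudo-spectral gap is at least $\gamma$. Each row of the transition matrix must be learned to $\ell_1$ error $\alpha$. Their main theorem says that, for $T=\widetilde\Omega(1/(\gamma\pmin))$ and small $\delta$, the number of users needed under user-level $(\eps,\delta)$-DP is
\begin{equation}\label{eq:main}
N=\widetilde\Theta\left(\frac{S}{\pmin T\alpha^2}+\frac{S^{3/2}}{\alpha\eps\sqrt{\pmin T}}+\frac1\eps\right).
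\end{equation}
Their proof passes through two auxiliary estimation problems and a general framework for private aggregation. This leads to the question addressed here:
\begin{quote}
\emph{Can the rate \eqref{eq:main} be derived from the chain itself, using only textbook tools?}
\end{quote}
We show that it can. Table~\ref{tab} lists the bounds that we prove.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lccc}
\toprule
&\textbf{Upper Bound}&\textbf{Lower Bound}&\textbf{Theorems}\\
\midrule
Item-level
&$\widetilde O\big(\frac{S}{\pmin T\alpha\eps}+\frac1{\gamma\pmin T}\big)$
&$\Omega\big(\frac{S}{\pmin T\alpha\eps}\big)$
&\ref{thm:item-up}, \ref{thm:item-low}\\
User-level, $(\eps,\delta)$
&$\widetilde O\big(\frac{S^{3/2}}{\alpha\eps\sqrt{\pmin T}}+\frac{1}\eps\big)$
&$\Omega\big(\frac{S^{3/2}}{\alpha\eps\sqrt{\pmin T}}+\frac{\min\{S^2,\log(1/\delta)\}}\eps\big)$
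&\ref{thm:up}, \ref{thm:low}\\
User-level, pure
&$\widetilde O\big(\frac{S^{2}}{\alpha\eps\sqrt{\pmin T}}+\frac{S^2}\eps\big)$
&$\Omega\big(\frac{S^{3/2}}{\alpha\eps\sqrt{\pmin T}}+\frac{S^2}\eps\big)$
&\ref{thm:pure}, \ref{thm:low}\\
\bottomrule
\end{tabular}
\caption{Number of users beyond the sampling term $S/(\pmin T\alpha^2)$, which is to be added to every entry. The rates are due to \citet{GGU26}; the lower bounds here lose no logarithms. The theorems give the conditions on the parameters.}
\label{tab}
\end{table}

\paragraph{Our contributions.}
\begin{itemize}[leftmargin=1em]
\item \textbf{A short proof of the main theorem.} Section~\ref{sec:user} proves \eqref{eq:main} from three lemmas, all proved in that section. It quotes only Hoeffding's lemma, McDiarmid's inequality and the Gaussian mechanism.
\item \textbf{No loss of strength.} The upper bound matches the complete version in \citet{GGU26}, logarithms included. The lower bound is stronger than theirs. It has no logarithmic denominator, and it holds for every $T$, every $S\ge4$ and every $\pmin\le 1/S$.
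\item \textbf{The companion results.} The bounds for item-level privacy, pure privacy and product distributions each take a short further argument. Our item-level hypotheses differ from theirs, as Section~\ref{sec:item} explains.
\end{itemize}

\subsection{Overview of techniques}

\paragraph{The lower bound.}
The original proof simulates a two-layer chain from samples of a product distribution, and simulates those samples from Poisson counts. It then proves a fingerprinting bound for expected error in a mixed norm, changes the norm, and amplifies the success probability by a median. Two separate constructions supply the remaining two terms.

We use none of these intermediate problems. Begin with a chain whose rows all equal $\pi$, and perturb it in $2\times2$ blocks whose row and column sums are zero. The stationary distribution does not move, and the chain still mixes in constant time. The score of a trajectory is a martingale, so its Fisher information is $T-1$ times that of one transition. All three terms then follow from this one family, under the uniform prior on a cube. Because the cube is bounded, success probability $2/3$ already forces a positive correlation between the estimate and the parameter, so no amplification is needed.

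\paragraph{The upper bound.}
As in the original proof, each user is summarized by an empirical transition matrix, and these matrices lie close together. The original proof averages them using FriendlyCore. That requires a privacy theorem for random filtering, a private estimate of the number of retained points, and a conversion from concentrated DP. We use deterministic weights, and regard the total weight and the weighted mean as one vector. Either this vector has small sensitivity, or its first coordinate is so small that the algorithm aborts with high probability. We also prove directly that each state is visited often enough.

\subsection{Related Work}

Non-private estimation in this loss was studied by \citet{WK21}. User-level estimation from i.i.d.\ samples was developed by \citet{LSYKR20}, \citet{Levy21}, \citet{EMN22} and \citet{Ghazi23}, and \citet{KMMMU26} give efficient near-optimal algorithms for a single discrete distribution. \citet{FLT26} recently obtained short proofs of private lower bounds from data processing inequalities. Their bound for discrete data involves $\delta$ times the entropy of a record, which for a trajectory grows with $T$. We know of no proof of \eqref{eq:main} other than that of \citet{GGU26}.

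The general techniques that we use are known. The weights in Lemma~\ref{lem:avg} are the retention probabilities of FriendlyCore \citep{TCKMS22}. \citet{AL22} used such weights deterministically, within propose-test-release \citep{DL09}. Lemma~\ref{lem:occ} is a one-sided bound of the type proved by \citet{Paulin15}, obtained by the usual operator method \citep[see][]{CLLM12}. The stacks in the proof of Theorem~\ref{thm:up} appear in \citet{Bill61}.

In Lemma~\ref{lem:cube}, part (i) is a van Trees argument \citep{GL95}. Part (ii) is fingerprinting \citep{BUV14,BSU17,KLSU19} in the score form of \citet{CWZ23}; \citet{GGU26} use the same integration by parts for Poisson counts. Part (iii) is the packing argument of \citet{HT10}, with $\delta$ handled as in \citet{EMN22} and \citet{GGU26}. Paired perturbations are due to \citet{Pan08}. Our contribution is the choice of hard chains and an arrangement of these tools that makes the reductions unnecessary.

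\subsection{Preliminaries}

Logarithms are natural, $[x]_+=\max\{x,0\}$, the symbol $\lesssim$ hides a universal constant, and $C$ is a sufficiently large universal constant. We write $P_i$ for row $i$ of $P$. The loss is
\[
\rho(P,Q)=\max_i\norm{P_i-Q_i}_1=\max_{i}\max_{v\in\{\pm1\}^S}\ip{v,P_i-Q_i}.
\]
Let $P$ be ergodic with stationary distribution $\pi$, and let $\Pi$ be the matrix with all rows equal to $\pi$. Write $\norm\cdot_\pi$ for the norm of $L^2(\pi)$ and for the induced operator norm. The pseudo-spectral gap of $P$ is
\[
\gamma_{ps}(P)=\max_{\ell\ge1}\frac{1-\norm{P^\ell-\Pi}_\pi^2}{\ell}.
\]
This is the definition of \citet{Paulin15}, because $\norm{P^\ell-\Pi}_\pi^2$ is the second eigenvalue of $(P^*)^\ell P^\ell$, where $P^*$ is the time reversal.

\paragraph{Problem formulation.}
Fix $S\ge2$, $0<\pmin\le1/S$ and $0<\gamma\le1$. Let $\cC$ be the class of ergodic $P$ on $S$ states with $\min_i\pi_i\ge\pmin$ and $\gamma_{ps}(P)\ge\gamma$. An estimator maps $N$ independent trajectories of length $T$ to a stochastic matrix $\widehat P$. It is \emph{$(\alpha,f)$-accurate} if $\PP(\rho(\widehat P,P)\le\alpha)\ge1-f$ for all $P\in\cC$ and all initial distributions. Throughout, $0<\alpha,f<1$, $0<\eps\le1$ and $0\le\delta<1$.

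\begin{definition}[Differential privacy]
Two laws are \emph{$(\eps,\delta)$-close} if the probability of any event under either one is at most $e^\eps$ times its probability under the other, plus $\delta$. An algorithm is $(\eps,\delta)$-DP if its output laws on any two neighboring datasets are $(\eps,\delta)$-close. Item-level neighbors differ in one entry of one trajectory. User-level neighbors differ in one trajectory. The case $\delta=0$ is called pure, or $\eps$-DP.
\end{definition}

\paragraph{Standard tools.}
\begin{itemize}[leftmargin=1em,itemsep=0pt]
\item \emph{Hoeffding's lemma.} A centered variable $\xi$ with values in an interval of length $2$ has $\E e^{t\xi}\le e^{t^2/2}$.
\item \emph{McDiarmid's inequality} \citep{McD89}. If changing any one of $n$ independent inputs moves $F$ by at most $c$, then $\PP(F\ge\E F+t)\le e^{-2t^2/(nc^2)}$.
\item \emph{Gaussian mechanism} \citep[Appendix A]{DR14}. If $\norm{a-b}_2\le\Delta$ and $\sigma=\Delta\sqrt{2\log(2/\delta)}/\eps$, then $\cN(a,\sigma^2I)$ and $\cN(b,\sigma^2I)$ are $(\eps,\delta)$-close.
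\end{itemize}

\section{Estimating Markov Chains under Item-Level Privacy}\label{sec:item}

We first record the item-level rates. They are by-products of Section~\ref{sec:user}, which does not depend on them, and their proofs are in Appendix~\ref{app:item}. The estimator is that of \citet{GGU26}: add Laplace noise to the transition counts and normalize.

\begin{theorem}\label{thm:item-up}
Let $T\ge C\gamma^{-1}\log(1/\pmin)$. There is an item-level $\eps$-DP, $(\alpha,f)$-accurate estimator whenever
\[
N\ge\frac{C}{\pmin T}\left[\Big(S+\log\frac1f\Big)\Big(\frac1{\alpha^2}+\frac1{\alpha\eps}\Big)+\frac{\log(S/f)}{\gamma}\right].
\]
\end{theorem}

The original statement has no condition on $T$. Some condition is necessary when initial distributions are arbitrary: if $T=2$ and all users start at the same state, only one row is ever observed.

\begin{theorem}\label{thm:item-low}
Let $S\ge4$, $\alpha\le1/168$ and $\gamma\le1-(84\alpha)^2$. Any item-level $(\eps,\delta)$-DP, $(\alpha,1/3)$-accurate estimator has
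\[
N\gtrsim\frac{S}{\pmin T\alpha^2}+\frac{S}{\pmin T\alpha(\eps+\delta)}.
\]
\end{theorem}

This removes a $\log^7$ factor from the original bound and allows all $\delta\le\eps$. Its numerical range is narrower, since the original is stated for $S\ge3$, $\alpha\le1/4$ and $\gamma\le1$. The value $\gamma=1$ has to be excluded, because it forces all rows of $P$ to be equal.

\section{Estimating Markov Chains under User-Level Privacy}\label{sec:user}

This section contains the complete proof of \eqref{eq:main}.

\subsection{The upper bound}

\begin{theorem}\label{thm:up}
Let $\delta>0$ and $T\ge\frac{32}{\gamma\pmin}\log\frac{4NS}{\pmin f}$. There is a user-level $(\eps,\delta)$-DP, $(\alpha,f)$-accurate estimator whenever
\[
N\ge C\left[\frac{S+\log(1/f)}{\pmin T\alpha^2}
+\frac{S^{3/2}}{\alpha\eps\sqrt{\pmin T}}\log^{3/2}\frac{S}{\alpha\eps\delta f}
+\frac1\eps\sqrt{\log\frac2\delta\,\log\frac2{\delta f}}\right].
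\]
\end{theorem}

We need one fact about visits to a state and one about private averaging.

\begin{lemma}[Visits]\label{lem:occ}
Start $P\in\cC$ from $\pi$, and let $V$ count the visits to state $i$ at times $1,\dots,n$. Then $\E e^{-\gamma V}\le e^{-\gamma\pi_in/8}$.
\end{lemma}

\begin{proof}
Choose $\ell$ with $\norm{P^\ell-\Pi}_\pi^2\le1-g$, where $g=\ell\gamma\le1$. Let $E$ be the diagonal matrix that multiplies coordinate $i$ by $e^{-g}$ and fixes the others. Write any function as $a+h$, with $a$ constant and $h$ of mean zero under $\pi$, and put $h'=P^\ell h$. Using $1-e^{-2g}\ge g/2$, and then $(a+b)^2\ge a^2/2-b^2$ and $\pi_ih'(i)^2\le\norm h_\pi^2$, we get
\begin{align*}
\norm{EP^\ell(a+h)}_\pi^2
&\le a^2+(1-g)\norm h_\pi^2-\tfrac g2\,\pi_i\,(a+h'(i))^2\\
&\le(1-g\pi_i/4)\,a^2+(1-g/2)\norm h_\pi^2 .
\end{align*}
Hence $\norm{EP^\ell}_\pi\le e^{-g\pi_i/8}$. Split the times into residue classes modulo $\ell$. If class $c$ has $n_c$ times and $V_c$ visits, then $\E e^{-gV_c}=\pi(EP^\ell)^{n_c}\mathbf 1\le e^{-g\pi_in_c/8}$. H\"older's inequality gives $\E e^{-\gamma V}\le\prod_c(\E e^{-gV_c})^{1/\ell}\le e^{-\gamma\pi_in/8}$.
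\end{proof}

\paragraph{The private average.}
Fix $R>0$, and set $\sigma=6\sqrt{2\log(2/\delta)}/\eps$ and $\tau=8R\sigma/N$. Given points $x_1,\dots,x_N$ of a Euclidean space, define
\[
w_u=\Big[\frac2N\,\#\{v:\norm{x_u-x_v}_2\le R\}-1\Big]_+,\qquad
W=\sum_uw_u,\qquad \mu=\frac1W\sum_uw_ux_u,
\]
with $\mu=0$ if $W=0$. Draw independent $G_0\sim\cN(0,\sigma^2)$ and $G\sim\cN(0,\tau^2I)$. Output $\mu+G$ if $W+G_0\ge3N/4$, and abort otherwise.

\begin{lemma}[Averaging]\label{lem:avg}
If $N\ge6\sigma\sqrt{\log(4/(\delta f))}$, this algorithm is $(\eps,\delta)$-DP under replacement of one point. On inputs of diameter at most $R$, it outputs $\frac1N\sum_ux_u+G$ except with probability $f/4$.
\end{lemma}

\begin{proof}
The hypothesis gives $N>8$ and $\PP(G_0>N/4)\le e^{-N^2/(32\sigma^2)}\le\delta f/4$. If the diameter is at most $R$, all weights equal $1$, and the second claim follows.

For privacy, let $\nu$ be the measure that puts mass $w_u$ at each $x_u$. A point of positive weight is within $R$ of more than half of the inputs, so the support of $\nu$ has diameter at most $2R$. Use primes for a neighboring input. Replacing a point removes one atom, adds one atom, and moves every other weight by at most $2/N$. Thus $\norm{\nu-\nu'}_1\le4$, and in particular $|W-W'|\le4$.

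If $W,W'<N/2$, both runs abort with probability at least $1-\delta$, so their laws are $(0,\delta)$-close. Otherwise, say $W\ge N/2>4$. Then the supports of $\nu$ and $\nu'$ intersect, so their union has diameter at most $4R$. Its convex hull contains $\mu'$, and therefore
\[
W\norm{\mu-\mu'}_2=\Big\lVert\int(z-\mu')\,d(\nu-\nu')(z)\Big\rVert_2\le16R.
\]
So the vector $F=(W,N\mu/(8R))$ satisfies $\norm{F-F'}_2\le\sqrt{4^2+4^2}<6$. The output is a function of $F+\cN(0,\sigma^2I)$, and the Gaussian mechanism applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Put $m=\lceil\pmin T/32\rceil$ and $R=4\sqrt{(S/m)\log(4N/f)}$. For each user, form the matrix whose row $i$ is the empirical distribution of the destinations of the first $m$ departures from $i$. Use a zero row if there are fewer departures. Apply Lemma~\ref{lem:avg} to these matrices in the Frobenius norm; the third term in the bound on $N$ supplies its hypothesis. Return a stochastic matrix nearest to the result in $\rho$, or a fixed one after an abort. Each trajectory affects one input point, so the estimator is private.

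\emph{Step 1: independent samples.}
Give each user, for each state $i$, an independent stack of i.i.d.\ draws from $P_i$. Generate the trajectory by taking the next draw from stack $i$ at each departure from $i$. Let row $i$ of $Q_u$ be the empirical distribution of the first $m$ draws in stack $i$ of user $u$. This is the matrix formed by the estimator, provided that the user leaves every state at least $m$ times. Any initial law is at most $\pi/\pmin$ pointwise. By Lemma~\ref{lem:occ} with $n=T-1\ge T/2$ and Markov's inequality, the proviso fails for some user with probability at most
\[
\frac{NS}{\pmin}\,e^{\gamma(m-1)-\gamma\pmin T/16}\le\frac{NS}{\pmin}\,e^{-\gamma\pmin T/32}\le\frac f4 .
\]
It therefore suffices to analyze the algorithm on $Q_1,\dots,Q_N$.

\emph{Step 2: diameter.}
We have $\E\norm{Q_u-P}_F^2\le S/m$, and each of the $Sm$ draws moves $Q_u$ by at most $\sqrt2/m$. McDiarmid's inequality gives $\PP(\norm{Q_u-P}_F>\sqrt{S/m}+t)\le e^{-mt^2/S}$. Take $t=R/4$. Except with probability $f/4$, every $Q_u$ is within $R/2$ of $P$. By Lemma~\ref{lem:avg}, except with further probability $f/4$, the private average equals $\widetilde P=\frac1N\sum_uQ_u+G$.

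\emph{Step 3: error.}
For a row $i$ and a sign vector $v$, Hoeffding's lemma shows that $\ip{v,\widetilde P_i-P_i}$ is sub-Gaussian with variance proxy $1/(Nm)+S\tau^2$. By a union bound, except with probability $f/4$,
\begin{equation}\label{eq:err}
\rho(\widetilde P,P)^2\le2\Big(\frac1{Nm}+S\tau^2\Big)\log\frac{4S2^S}{f}.
\end{equation}
The final projection at most doubles the error, so it is enough that each summand contribute at most $\alpha^2/8$. For the first summand, this is the first term in the bound on $N$. For the second, put $L=\log\frac S{\alpha\eps\delta f}$ and $A=S^{3/2}L/(\alpha\eps\sqrt m)$. Its contribution is $O(\alpha^2A^2\log(4N/f)/N^2)$. Since $\log(2+A)\lesssim L$, it suffices that $N$ exceed a large multiple of $A\sqrt L$, which is the second term.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:low}
Let $S\ge4$, $\alpha\le1/168$, $\delta\le\eps^2$ and $\gamma\le1-(84\alpha)^2$; in particular, any $\gamma\le3/4$ is allowed. For every $T$, any user-level $(\eps,\delta)$-DP, $(\alpha,1/3)$-accurate estimator has
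\[
N\gtrsim\frac{S}{\pmin T\alpha^2}+\frac{S^{3/2}}{\alpha(\eps+S\delta)\sqrt{\pmin T}}+\frac{\min\{S^2,\log(1/\delta)\}}{\eps}.
\]
Accuracy is needed only for chains whose smallest stationary probability equals $\pmin$.
\end{theorem}

The complete version in \citet{GGU26} assumes accuracy for all such chains, whatever their gap, together with $\alpha\le1/(384\sqrt2)$, $\delta\le\eps^2$ and $\delta\lesssim\eps/S$. It is thus a special case. Taking $\delta=0$ gives their pure-DP lower bound.

We first prove a bound for any smooth family indexed by a cube. In the application, one record is one trajectory.

\begin{lemma}[Estimation on a cube]\label{lem:cube}
Let $p_\theta$, $\theta\in[-1,1]^D$, be positive probability mass functions on a finite set, continuously differentiable in $\theta$. Suppose that the score $Z=\nabla_\theta\log p_\theta(X)$ satisfies $\E_\theta\ip{v,Z}^2\le\lambda\norm v_2^2$ for all $v$ and $\theta$. Let $\hat\theta\in[-1,1]^D$ be computed from $N$ independent records, and suppose that $\PP_\theta(\norm{\hat\theta-\theta}_1\le D/24)\ge2/3$ for every $\theta$. Then:
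\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $N\gtrsim1/\lambda$;
\item if $\hat\theta$ is $(\eps,\delta)$-DP under replacement of a record, then $N\gtrsim\sqrt{D/\lambda}\,/(\eps+\delta\sqrt D)$;
\item if moreover $\delta\le\eps^2$, then $N\gtrsim\min\{D,\log(1/\delta)\}/\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $\theta$ uniformly from the cube, and call the event $\norm{\hat\theta-\theta}_1\le D/24$ a success. The quantity $\ip{\theta,\hat\theta}+\norm\theta_1$ is always nonnegative, and on success it is at least $\norm\theta_2^2+\norm\theta_1-D/24$. Taking expectations first for fixed $\theta$, we get
\[
\E\ip{\theta,\hat\theta}\ge\frac23\Big(\frac D3+\frac D2-\frac D{24}\Big)-\frac D2=\frac D{36}.
\]
Let $Z_u$ be the score of record $u$. Given $\theta$, the scores are independent and centered. Differentiating a finite sum gives $\partial_j\E_\theta\hat\theta_j=\sum_u\E_\theta[\hat\theta_jZ_{u,j}]$. Multiply by $1-\theta_j^2$, integrate by parts in $\theta_j$, and sum over $j$. With $Y_j=(1-\theta_j^2)\hat\theta_j\in[-1,1]$, the result is
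\begin{equation}\label{eq:corr}
\sum_{u=1}^N\E\ip{Y,Z_u}=2\,\E\ip{\theta,\hat\theta}\ge\frac D{18}.
\end{equation}

(i) By Cauchy--Schwarz, the left side of \eqref{eq:corr} is at most $\sqrt D\cdot\sqrt{ND\lambda}$.

(ii) Define $Y'$ like $Y$, but with record $u$ replaced by a fixed value. Condition on $\theta$ and the records. Both $\phi=\ip{Y,Z_u}$ and $\phi'=\ip{Y',Z_u}$ are bounded in absolute value by $B=\norm{Z_u}_1$. Integrating the privacy inequality over tail events gives
\[
\E[\phi]_+\le e^\eps\,\E[\phi']_++\delta B,\qquad \E[-\phi]_+\ge e^{-\eps}\,\E[-\phi']_+-\delta B.
\]
Hence $\E\phi\le\E\phi'+2\eps\,\E|\phi'|+2\delta B$. Now remove the conditioning. Given $\theta$, the vectors $Y'$ and $Z_u$ are independent, so $\E\phi'=0$ and $\E|\phi'|\le\sqrt{\lambda D}$. Also $\E B\le D\sqrt\lambda$. Thus \eqref{eq:corr} yields $D/18\le2N\sqrt{\lambda D}\,(\eps+\delta\sqrt D)$.

(iii) Let $q_n$ be the success probability when all records after the first $n$ are replaced by a fixed value. Then $q_N\ge2/3$. For $n=0$ the output is independent of $\theta$. An $\ell_1$ ball of radius $t$ has volume $(2t)^D/D!$, so $q_0\le(D/24)^D/D!\le8^{-D}$. Put $\kappa=\delta/(e^\eps-1)\le\sqrt\delta\le1$. Privacy gives $q_{n+1}+\kappa\le e^\eps(q_n+\kappa)$, whence
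\[
e^{N\eps}\ge\frac{2/3+\kappa}{8^{-D}+\kappa}\ge\max\Big\{\frac{40}{27},\ \frac13\min\{8^D,\delta^{-1/2}\}\Big\}.
\]
Since $(40/27)^3>3$, it follows that $e^{4N\eps}\ge\min\{8^D,\delta^{-1/2}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{The chains.}
Put $s=\lfloor S/4\rfloor$, $D=s^2$ and $r=84\alpha\le1/2$. Label $4s$ of the states $a_i^\pm$ and $b_j^\pm$, for $1\le i,j\le s$. Let $\pi$ give mass $\pmin$ to every state other than the $b$'s, and a common mass $q$ to each $b$. Then $1/S\le q\le1/(2s)$. For $\theta\in[-1,1]^{s\times s}$, obtain $P_\theta$ from $\Pi$ by replacing the block with rows $a_i^+,a_i^-$ and columns $b_j^+,b_j^-$ by
\[
q\begin{pmatrix}1+r\theta_{ij}&1-r\theta_{ij}\\[1mm]1-r\theta_{ij}&1+r\theta_{ij}\end{pmatrix}.
\]
The perturbation cancels along each row and each column of the block. So $P_\theta$ is a positive stochastic matrix with stationary distribution $\pi$. Each entry differs from that of $\Pi$ by a relative amount at most $r$, so $|(P_\theta-\Pi)h|\le r\norm h_\pi$ pointwise for every $h$. Thus $\gamma_{ps}(P_\theta)\ge1-r^2$ and $P_\theta\in\cC$. Start every trajectory from $\pi$.

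\emph{Recovering $\theta$.}
Let $\hat\theta_{ij}$ be $\big(\widehat P(a_i^+,b_j^+)-\widehat P(a_i^+,b_j^-)\big)/(2qr)$, clipped to $[-1,1]$. If $\rho(\widehat P,P_\theta)\le\alpha$, then, using $S\le7s$,
\[
\norm{\hat\theta-\theta}_1\le\frac{s\alpha}{2qr}\le\frac{sS}{168}\le\frac D{24}.
\]

\emph{The score.}
A trajectory has score $Z=\sum_{t<T}\zeta_t$, where $\zeta_t=\nabla_\theta\log P_\theta(X_t,X_{t+1})$. Rows sum to one for all $\theta$, so the $\zeta_t$ are martingale differences. They vanish outside the perturbed blocks. Each of the four transitions in block $(i,j)$ has probability $\pmin q(1\pm r\theta_{ij})$ and gives $\zeta_t=\pm r\,\mathbf e_{ij}/(1\pm r\theta_{ij})$, where $\mathbf e_{ij}$ is a standard basis vector. Hence
\[
\E_\theta\ip{v,Z}^2=(T-1)\sum_{i,j}\sum_{\pm}\frac{2\pmin q\,r^2v_{ij}^2}{1\pm r\theta_{ij}}
\le\frac{4r^2\pmin T}{s}\,\norm v_2^2 .
\]
Apply Lemma~\ref{lem:cube} with $D\asymp S^2$ and $\lambda\asymp\alpha^2\pmin T/S$. Its three parts are the three terms of the theorem.
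\end{proof}

\section{Product Distributions with User-Level DP}\label{sec:product}

The intermediate results of \citet{GGU26} follow from the same arguments. Here $P$ is a stochastic matrix with $d$ rows and $k\ge2$ columns. Each user holds $m$ independent samples from $P_1\otimes\dots\otimes P_d$, and accuracy in $\rho$ is required for all such $P$.

\begin{theorem}\label{thm:product}
For $\delta>0$, a user-level $(\eps,\delta)$-DP, $(\alpha,f)$-accurate estimator exists whenever
\[
N\ge C\left[\frac{k+\log(d/f)}{m\alpha^2}+\frac{k\sqrt d}{\alpha\eps\sqrt m}\log^{3/2}\frac{dk}{\alpha\eps\delta f}+\frac1\eps\sqrt{\log\frac2\delta\,\log\frac2{\delta f}}\right].
\]
Conversely, if $\alpha\le1/48$, $f\le1/3$ and $0\le\delta\le\eps^2$, every such estimator has
\[
N\gtrsim\frac k{m\alpha^2}+\frac{k\sqrt d}{\alpha(\eps+\delta\sqrt{dk})\sqrt m}+\frac{\min\{dk,\log(1/\delta)\}}\eps .
\]
\end{theorem}

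\begin{proof}
For the upper bound, the matrices $Q_u$ are observed directly. Run Steps 2 and 3 of the proof of Theorem~\ref{thm:up} with $R=4\sqrt{(d/m)\log(4N/f)}$. The right side of \eqref{eq:err} becomes $2(1/(Nm)+k\tau^2)\log(4d2^k/f)$. Conclude as before, with $L=\log\frac{dk}{\alpha\eps\delta f}$ and $A=k\sqrt d\,L/(\alpha\eps\sqrt m)$.

For the lower bound, put $s=\lfloor k/2\rfloor$, $D=ds$ and $r=24\alpha$. Use only $2s$ symbols, and let row $i$ give masses $(1\pm r\theta_{ij})/(2s)$ to the $j$th pair. Estimate $\theta_{ij}$ by $s/r$ times the estimated difference within that pair, clipped to $[-1,1]$. Error $\alpha$ in $\rho$ gives $\norm{\hat\theta-\theta}_1\le ds\alpha/r=D/24$. By independence, a user's score satisfies
\[
\E_\theta\ip{v,Z}^2=m\sum_{i,j}\sum_\pm\frac{r^2v_{ij}^2}{2s(1\pm r\theta_{ij})}\le\frac{2mr^2}{s}\norm v_2^2 .
\]
Now apply Lemma~\ref{lem:cube}.
\end{proof}

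\section{Conclusion and Open Problems}

The user-level rate follows from one Gaussian release and one family of rapidly mixing chains. We do not settle the three questions raised by \citet{GGU26}.
\begin{itemize}[leftmargin=1em]
\item \textbf{Mixing.} Our hard chains have constant gap, so they cannot show that the item-level term $1/(\gamma\pmin T)$ is necessary.
\item \textbf{Short trajectories.} Theorem~\ref{thm:low} holds for every $T$, but the matching upper bound requires each user to visit every state.
\item \textbf{Pure privacy.} A factor $\sqrt S$ still separates one term of Theorem~\ref{thm:pure} from the corresponding term of Theorem~\ref{thm:low}.
\end{itemize}

\section*{AI Disclosure}
This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

\appendix

\section{Proofs of Section~\ref{sec:item}}\label{app:item}

\begin{proof}[Proof of Theorem~\ref{thm:item-up}]
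Let $K_{ij}$ count the transitions from $i$ to $j$ in all trajectories, and put $n_i=\sum_jK_{ij}$. One entry of a trajectory affects at most two transitions, so it moves $K$ by at most $4$ in entrywise $\ell_1$ norm. Releasing $K+\Lambda$, where $\Lambda$ has independent Laplace entries of scale $4/\eps$, is therefore $\eps$-DP \citep{DMNS06}. Take positive parts and normalize the rows, replacing any zero row by the uniform distribution.

Put $M=\pmin NT/96$. We first show that $\PP(n_i<M)\le e^{-\gamma M}$. With $\ell$ and $g$ as in Lemma~\ref{lem:occ},
\[
\Big|\frac{P^t(x,y)}{\pi_y}-1\Big|\le\frac{\norm{P^t-\Pi}_\pi}{\pmin}\le\frac{(1-g)^{\lfloor t/\ell\rfloor/2}}{\pmin}\le\frac{e^{(1-\gamma t)/2}}{\pmin}.
\]
So at time $\lfloor T/2\rfloor$ the law of each user's state lies between $\pi/2$ and $3\pi/2$. Let $V$ count that user's departures from $i$ from then on, and put $z=e^{-\gamma\pmin T/16}$. Compare $e^{-\gamma V}$ and $1-e^{-\gamma V}$ with their stationary versions. Lemma~\ref{lem:occ} gives
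\[
\E e^{-\gamma V}\le\min\{3z/2,\,(1+z)/2\}\le z^{1/3},
\]
where we use the first bound for $z\le1/2$ and the second otherwise. By independence, $\E e^{-\gamma n_i}\le z^{N/3}=e^{-2\gamma M}$, and Markov's inequality proves the claim.

Next fix a sign vector $v$, and put $\beta=\alpha/4$. Reveal the transitions one at a time and apply Hoeffding's lemma at each departure from $i$. This gives
\[
\E\exp\big(\beta\ip{v,K_i-n_iP_i}-\beta^2n_i/2\big)\le1.
\]
Hence $\PP(n_i\ge M,\ \norm{K_i-n_iP_i}_1>\beta n_i)\le2^Se^{-\beta^2M/2}$. Also $\E e^{\eps|\Lambda_{ij}|/8}=2$, so $\PP(\norm{\Lambda_i}_1>\beta M)\le2^Se^{-\eps\beta M/8}$.

Under the hypothesis on $N$, these three probabilities, summed over $i$, total at most $f$. Outside the corresponding events, $[K_i+\Lambda_i]_+/n_i$ is within $\alpha/2$ of $P_i$ in $\ell_1$. Its total mass is then within $\alpha/2$ of $1$, so normalizing moves it by at most $\alpha/2$.
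\end{proof}

The next proof uses an observation of \citet{GGU26}: two states with identical outgoing rows can be exchanged at one position of a trajectory. It is close in spirit to the private Assouad method of \citet{ASZ21}.

\begin{proof}[Proof of Theorem~\ref{thm:item-low}]
Use the chains $P_\theta$ and the estimate $\hat\theta$ from the proof of Theorem~\ref{thm:low}. Neither \eqref{eq:corr} nor Lemma~\ref{lem:cube}(i) uses privacy, and the latter gives the first term.

Fix $\theta$, a user and a time $t<T$, and let $\zeta$ be the score of that transition. If $\zeta(\mathbf x)\ne0$ for a dataset $\mathbf x$, the transition ends in some $b_j^\pm$. Flip this sign to get an item-level neighbor $\mathbf x'$. The rows of $b_j^+$ and $b_j^-$ are equal, so only one factor of the likelihood changes, and the gradient of that factor changes sign. Therefore
\[
\PP_\theta(\mathbf x')\,\zeta(\mathbf x')=-\PP_\theta(\mathbf x)\,\zeta(\mathbf x).
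\]
Let $\bar Y(\mathbf x)$ be the mean of $Y$ over the randomness of the estimator. Laws that are $(\eps,\delta)$-close are within $\eps+\delta$ in total variation, so $\norm{\bar Y(\mathbf x)-\bar Y(\mathbf x')}_\infty\le2(\eps+\delta)$. Summing over the datasets with $\zeta(\mathbf x)\neq0$,
\[
\E_\theta\ip{Y,\zeta}=\frac12\sum_{\mathbf x}\PP_\theta(\mathbf x)\ip{\bar Y(\mathbf x)-\bar Y(\mathbf x'),\zeta(\mathbf x)}\le(\eps+\delta)\,\E_\theta\norm\zeta_1 .
\]
Finally, $\E_\theta\norm\zeta_1=4s^2\pmin qr\le2s\pmin r$. There are fewer than $NT$ transitions, so \eqref{eq:corr} gives $s^2/18\le2NT(\eps+\delta)s\pmin r$. This is the second term.
\end{proof}

\section{Pure DP Upper Bound}

The estimator below follows the approach of \citet{Ghazi23}, which selects from a net using clipped test statistics.

\begin{theorem}\label{thm:pure}
For $T$ as in Theorem~\ref{thm:up}, there is a user-level $\eps$-DP, $(\alpha,f)$-accurate estimator whenever
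\[
N\ge C\left[\frac{S+\log(1/f)}{\pmin T\alpha^2}+\frac{S^2\log(2/\alpha)+\log(1/f)}{\eps}\left(1+\frac{\sqrt{\log(2/\alpha)}}{\alpha\sqrt{\pmin T}}\right)\right].
\]
\end{theorem}

\begin{proof}
Form the users' matrices as in the proof of Theorem~\ref{thm:up}. By Step 1 there, for accuracy we may identify them with $Q_1,\dots,Q_N$, at a cost of $f/4$. Put $\beta=\alpha/7$ and $B=\alpha+\sqrt{2\log(6/\beta)/m}$, and let $\psi$ clip to $[-B,B]$. Take a $\beta$-net $\mathcal H$ of the stochastic matrices in $\rho$, with $|\mathcal H|\le(3/\beta)^{S^2}$. Define
\[
\operatorname{cost}(H)=\max_{i}\max_{v\in\{\pm1\}^S}\frac1N\sum_u\psi\big(\ip{v,(Q_u-H)_i}\big).
\]
Output $H\in\mathcal H$ with probability proportional to $\exp(-\eps N\operatorname{cost}(H)/(4B))$ \citep{MT07}. On any input, one user changes each cost by at most $2B/N$, and hence each probability by a factor of at most $e^\eps$.

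Fix $i$, $v$ and $c\in\{\beta,\alpha\}$, and put $\xi_u=\ip{v,(Q_u-P)_i}$. Then $\E\xi_u=0$ and $|\xi_u+c|\le3$, and Hoeffding's lemma gives $\PP(|\xi_u+c|>B)\le\beta/3$. So $\E\psi(\xi_u+c)$ is within $\beta$ of $c$. The average $\frac1N\sum_u\psi(\xi_u+c)$ depends on $Nm$ independent draws, each of which moves it by at most $2/(Nm)$. By McDiarmid's inequality, except with probability $4S2^Se^{-Nm\beta^2/2}$, it is within $2\beta$ of $c$ for all $i$, $v$ and $c$.

Since $\psi$ is nondecreasing, on this event $\rho(H,P)\le\beta$ implies $\operatorname{cost}(H)\le3\beta$, while $\rho(H,P)\ge\alpha$ implies $\operatorname{cost}(H)\ge5\beta$. The net contains a matrix of the first kind. A matrix of the second kind is therefore chosen with probability at most $|\mathcal H|e^{-\eps N\beta/(2B)}$. The hypothesis on $N$ makes each of the last two failure probabilities at most $f/4$.
\end{proof}

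\end{document}
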